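# The cost of illiquidity with random trading times: cash buffers, regime switches and unobserved prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor consumes from a cash account and can trade several stocks, without borrowing or short sales, only at the arrival times of a Cox process with intensity $n\lambda_{I_t}$. The observed Markov chain $I$ switches the drifts and the nondegenerate volatilities of the stocks, and makes their prices jump. For any $C^2$ utility with relative risk aversion bounded above and away from zero, and under a standard condition on the discount rate, we prove that the utility lost relative to continuous trading under the same constraints is $(\mathcal A\log n+\mathcal B)/n+o(1/n)$. Both coefficients are explicit in terms of the continuous-trading solution, whose regularity we also prove. The logarithmic term is present exactly when the borrowing constraint has a positive shadow price for a positive expected time. The coefficient $\mathcal B$ is the sum of a cash term, a rebalancing term, a regime-switching term and, if prices are observed only at trading dates, an observation term. We construct a strategy attaining the expansion, and identify the asymptotic portfolio and cash buffer of every strategy that attains it.

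**Key words:** Optimal consumption, random trading times, regime switching, cost of liquidity, asymptotic expansion.

**MSC Classification (2020):** 91G10, 93E20, 49L20, 60G55.

## 1. Introduction

A simple way to model an illiquid market is to allow trades only at random dates. The basic question about such a model is how much the restriction costs the investor, and what she should do about it.

For one Black–Scholes stock, power utility and Poisson trading dates, Rogers and Zane [14] derived expansions in which the cost is inversely proportional to the trading intensity. The same order was obtained for terminal wealth by Matsumoto [10] with logarithmic utility. Gang and Choi [4] combined small search frictions and small transaction costs for power utility of terminal wealth. For general utility, convergence to the liquid limit was studied by Gassiat, Pham and Sîrbu [7], and the problem with fixed intensity by Gang and Kim [5], both without consumption.

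Gassiat, Gozzi and Pham [6] introduced a consumption model in which a Markov chain drives both the trading intensity and the price dynamics. Their numerical experiments suggest three effects. Regime switching raises the cost of illiquidity. Observing prices only at trading dates, as in Pham and Tankov [12], can cost more than the trading restriction itself. Finally, the risk of running out of cash distorts the optimal policy.

This paper gives exact asymptotic formulas for all three effects. We take the model of [6] with any number of stocks, nondegenerate volatilities, and a $C^2$ utility whose relative risk aversion is bounded above and away from zero. We keep the discounting condition of [6], let time $0$ be a trading date, and multiply all trading intensities by $n$. Theorem 4.1 states that
$$
\text{liquid value}-\text{illiquid value}=\frac{\mathcal A\log n+\mathcal B}{n}+o\Big(\frac1n\Big),
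$$
where the liquid investor also cannot borrow or sell short.

The familiar order $1/n$ therefore fails when the liquid investor would like to borrow. She would then hold no cash, whereas the illiquid investor needs cash to consume until the next trade. If $\hat c$ is the liquid consumption rate and $\nu>0$ the shadow interest rate of the borrowing constraint, the right cash holding is
$$
\frac{\hat c}{n\lambda}\Big(\log\frac{n\lambda}{\nu}+\Theta\Big),
$$
where $\Theta$ is an explicit functional of the utility. Theorem 4.2 shows that every asymptotically optimal strategy follows this rule, up to $o(1/n)$, at most trading dates. The constant $\Theta$ depends on the utility at all consumption levels below $\hat c$, so a Taylor expansion around the liquid optimum cannot find it. To our knowledge the logarithmic term is new even for one Black–Scholes stock and power utility, as are the regime-switching and observation terms.

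General-utility expansions for other frictions appear in [8, 11, 15], formally or under regularity hypotheses on the frictionless solution. Our rebalancing term has the tracking-error form familiar from those papers and from discrete hedging [2]. Reading constraint multipliers as shadow rates goes back to Cvitanić and Karatzas [3]. Precautionary cash holdings with Poisson opportunities to obtain or spend cash are studied in monetary economics [1, 13].

Section 2 sets up the model. Section 3 establishes regularity and stability of the liquid problem. Section 4 states the main theorems and deduces them from an estimate for a single trading cycle. Section 5 treats power utility, and Section 6 concludes. The regularity theorem and the one-cycle estimate are proved in two appendices.

## 2. A market model with frequent trading dates

Let $I$ be a Markov chain on $\mathbb I_d=\{1,\dots,d\}$ with rates $q_{ij}$, and put $q_i=\sum_{j\ne i}q_{ij}$. Let $W$ be an $m$-dimensional Brownian motion and $\Pi$ a unit Poisson process, with $I,W,\Pi$ independent. Given $\lambda_1,\dots,\lambda_d>0$, the trading dates are $\tau_0=0$ and the jump times $\tau_1<\tau_2<\cdots$ of $N_t=\Pi(n\int_0^t\lambda_{I_s}ds)$.

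Cash has price $S^0\equiv1$. In regime $i$ the stocks satisfy
$$
dS^l_t=S^l_t\big(b^l_i\,dt+(\sigma_i\,dW_t)^l\big),\qquad l=1,\dots,m,
$$
where $\Sigma_i=\sigma_i\sigma_i^\top$ is invertible. A switch from $i$ to $j$ multiplies $S^l$ by $1-\gamma^l_{ij}>0$.

*Information and strategies.* We treat two filtrations $\mathbb F^\iota$, $\iota\in\{0,1\}$. Under continuous observation, $\mathbb F^0$ is generated by $(W,I,N)$. Under discrete observation, $\mathbb F^1$ is generated by $(I,N)$ and the prices at trading dates.

At each $\tau_k$ the investor chooses $\mathcal F^\iota_{\tau_k}$-measurable numbers of shares, which she keeps until $\tau_{k+1}$. She consumes from cash at an $\mathbb F^\iota$-progressive rate $c\ge0$. Let $X$ be her cash, $Y^l$ the amount in stock $l$, and $R=X+\sum_lY^l$. A self-financing strategy is admissible if $X\ge0$, $Y\ge0$ and $R>0$. Then $Z=Y/R$ takes values in
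$$
\Delta=\Big\{z\in\mathbb R^m_+:\ z^0:=1-\textstyle\sum_{l\ge1}z^l\ge0\Big\},
$$
and
$$
dR_t=R_{t-}\sum_{l\ge1}Z^l_{t-}\frac{dS^l_t}{S^l_{t-}}-c_t\,dt. \tag{2.1}
$$

*Preferences.* Throughout, $U\in C^2(0,\infty)$, $U'>0$, $U(0)=U(0+)\ge-\infty$, and there are $p\in(0,1)$ and $a<\infty$ such that
$$
1-p\le-\frac{cU''(c)}{U'(c)}\le a\quad(c>0),\qquad \rho>k(p). \tag{2.2}
$$
Here, as in [6],
$$
k(p)=\max_{i,\,z\in\Delta}\Big\{p\,b_i\cdot z-\tfrac12p(1-p)z^\top\Sigma_iz+\sum_{j\ne i}q_{ij}\big((1-\gamma_{ij}\cdot z)^p-1\big)\Big\}\ge0 .
$$
Without loss of generality $a\ge5$. We write
$$
\alpha=1-\frac1a,\qquad \mathcal I=(U')^{-1},\qquad \tilde U(y)=\sup_{c>0}[U(c)-cy],\qquad \Phi(r)=rU'(r).
$$

Let $v^{n,\iota}_i(r)$ be the supremum of $J=\mathbb E\int_0^\infty e^{-\rho t}U(c_t)dt$ over admissible strategies with $I_0=i$ and $R_0=r$. For $m=1$ and $\iota=0$ this is the function $\hat v_i$ of [6]. For $m=d=1$ and $\iota=1$ it is the Black–Scholes case of [12]. Allowing $R$ to reach $0$ would not change it, since any strategy can be mixed with a small multiple of one that consumes cash at a slow exponential rate.

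The *liquid value* $w_i(r)$ is the same supremum when $Z_-$ in (2.1) is replaced by any $\mathbb F^0$-predictable $\Delta$-valued process and $c$ is $\mathbb F^0$-progressive. Conditioning on $\Pi$ shows that $w$ does not depend on $n$. Every admissible strategy is a liquid strategy. Itô's formula for $R^p$, as in [6, Lemma 3.1 and Proposition 3.1], gives for every liquid strategy
$$
e^{-k(p)t}R_t^p\ \text{ is a supermartingale},\qquad \mathbb E\int_0^\infty e^{-\rho t}c_t^p\,dt\le Cr^p. \tag{2.3}
$$

*Scaling.* The letters $C$ and $\kappa$ denote large and small positive constants. Unless stated otherwise, they depend only on $p,a,\rho$ and the market coefficients. For each $r$, the utility $x\mapsto(U(rx)-U(r))/\Phi(r)$ again satisfies (2.2). Hence an estimate at wealth $r$ may be proved after *rescaling* to $r=1$, $U(1)=0$, $U'(1)=1$.

## 3. Some properties of the liquid problem

We use two standard facts, obtained as in [6, Appendices A and B]: $w$ satisfies the dynamic programming principle, and it is a viscosity solution of
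$$
\rho w_i=\tilde U(w_i')+\sum_{j\ne i}q_{ij}(w_j-w_i)+\max_{z\in\Delta}H_i(r,z), \tag{3.1}
$$
where
$$
H_i(r,z)=rw_i'(r)\,b_i\cdot z+\tfrac12r^2w_i''(r)\,z^\top\Sigma_iz+\sum_{j\ne i}q_{ij}\big[w_j(r(1-\gamma_{ij}\cdot z))-w_j(r)\big].
$$

**Proposition 3.1.**

**(1)** *Each $w_i$ is $C^2$ on $(0,\infty)$, with $\kappa U'\le w_i'\le CU'$ and $1-p\le-rw_i''/w_i'\le a$.*

**(2)** *Let $\pi_i(r)$ be the unique maximizer in (3.1) and $\hat c_i=\mathcal I(w_i')$. Put $g^0_i=0$, $g^l_i(r)=\partial_{z^l}H_i(r,\pi_i(r))/(rw_i'(r))$ for $l\ge1$, and*
$$
\nu^l_i=\max_{0\le l'\le m}g^{l'}_i-g^l_i,\qquad l=0,\dots,m .
$$
*Then $\pi_i$, $\nu_i^l$ and $\log(\hat c_i(r)/r)$ are bounded Lipschitz functions of $\log r$.*

**Proof.** See Appendix A. $\square$

The $\nu_i^l\ge0$ are the Kuhn–Tucker multipliers, so $\nu_i^l\pi_i^l=0$ for $l=0,\dots,m$. We call $\nu_i:=\nu_i^0$ the *shadow interest rate*. By (2), the feedback $(\pi,\hat c)$ defines a unique positive wealth process $\hat R$.

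Define the *loss rate* $\ell=F(w_i'(r),c)+G_i(r,z)\ge0$, where
$$
F(y,c)=\tilde U(y)+yc-U(c),\qquad G_i(r,z)=H_i(r,\pi_i(r))-H_i(r,z).
$$
Taylor's formula gives
$$
G_i(r,z)=rw_i'(r)\sum_{l=0}^m\nu^l_i(r)z^l+D_i(r,z),\qquad \kappa\le\frac{D_i(r,z)}{\Phi(r)|z-\pi_i(r)|^2}\le C. \tag{3.2}
$$
As $z-\pi_i(r)\to0$ we have $D_i\sim\frac12(z-\pi_i)^\top\Gamma_i(z-\pi_i)$, locally uniformly in $r$, where
$$
\Gamma_i(r)=-\nabla_z^2H_i(r,\pi_i(r)).
$$
Since $F$ is convex in $c$, we also have
$$
F(w_i'(r),c)\ge\kappa\Phi(r)\min(x^2,|x|),\qquad x=(c-\hat c_i(r))/r. \tag{3.3}
$$
For a strategy, $\ell_t$ denotes the loss rate at $(I_t,R_t,Z_t,c_t)$, and $L=\mathbb E\int_0^\infty e^{-\rho t}\ell_t\,dt$.

**Lemma 3.1.** *For every liquid strategy, $w_i(r)-J=L$. For finite stopping times $\theta$ and stopping times $\theta'\ge\theta$,*
$$
\mathbb E\int_\theta^{\theta'}e^{-\rho t}\Phi(R_t)dt\le C\,\mathbb E\Big[e^{-\rho\theta}\Phi(R_\theta)+\int_\theta^{\theta'}e^{-\rho t}\ell_t\,dt\Big]. \tag{3.4}
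$$
*Moreover $\mathbb E[e^{-\rho t}\Phi(\hat R_t)]\le Ce^{-\kappa t}\Phi(r)$.*

**Proof.** Let $\mathcal L^{z,c}$ be the generator of $(I,R)$. By (3.1), $(\rho-\mathcal L^{z,c})w=U(c)+\ell$. Let $T_k$ be the minimum of $k$ and the exit time of $R$ from $(1/k,k)$. Itô's formula gives
$$
w_i(r)-\mathbb E\int_0^{T_k}e^{-\rho t}\ell_t\,dt=\mathbb E\Big[\int_0^{T_k}e^{-\rho t}U(c_t)dt+e^{-\rho T_k}w_{I_{T_k}}(R_{T_k})\Big].
$$
The right side is at least $J$ by dynamic programming. Its upper limit is at most $J$, because $w$ is bounded above by a multiple of $1+r^p$ and $\mathbb E[e^{-\rho T_k}R_{T_k}^p]\to0$. The last limit follows from Hölder's inequality and (2.3) with an exponent $p'>p$ such that $k(p')<\rho$. Thus $w_i(r)-L=J$.

Now put $\Psi_i(r)=w_i(2r)-w_i(r)$, which is comparable to $\Phi$. Since the loss rate at $(2r,z,2c)$ is nonnegative,
$$
(\mathcal L^{z,c}-\rho)\Psi\le\ell-[U(2c)-U(c)].
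$$
If $\hat c/2\le c\le2\hat c$, the bracket is at least $\kappa\Phi$. Otherwise $\ell\ge\kappa\Phi$ by (3.3). Hence $(\mathcal L^{z,c}-\rho)\Psi\le2\ell-\kappa\Psi$. The remaining claims follow from Itô's formula and Fatou's lemma. $\square$

In particular $\hat R$ is optimal. The next lemma shows that a strategy with small loss has nearly the same occupation measure. Fix the initial state and set
$$
\mu(f)=\mathbb E\int_0^\infty e^{-\rho t}\Phi(R_t)f(I_t,R_t)\,dt .
$$
Let $\hat\mu$ be this measure for $\hat R$. In the lemma, constants may also depend on $U$ and the initial state.

**Lemma 3.2.**

**(1)** *If $L\le1$, and $f$ is bounded by $1$ and $1$-Lipschitz in $\log r$, then $|\mu(f)-\hat\mu(f)|\le CL^\kappa$.*

**(2)** *Consider strategies with losses $L_n\to0$. Their measures $\mu_n$ are tight and converge weakly to $\hat\mu$. If $f_n$ are uniformly bounded Borel functions converging Lebesgue-a.e. to $f$, then $\mu_n(|\pi|f_n)\to\hat\mu(|\pi|f)$.*

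**Proof.** (1) Let $\Xi=\log(R/\hat R)$, $\theta=\inf\{t:|\Xi_t|\ge1\}$ and $P_t=e^{-\rho t}\Psi_{I_t}(\hat R_t)$. The coefficients of $dP/P_-$ are bounded. The drift of $\Xi$ contains the term $-x_t$, with $x$ as in (3.3). By Proposition 3.1, its other drift, diffusion and jump coefficients are bounded by $C(|\Xi|+|Z-\pi_I(R)|)$.

Before $\theta$, the drift of $P\,\Xi^2$ is therefore at most
$$
CP\big(\Xi^2+|Z-\pi_I(R)|^2+\min(x^2,|x|)\big)\le C\big(P\,\Xi^2+e^{-\rho t}\ell\big).
$$
Gronwall's lemma gives $\mathbb E[(P\,\Xi^2)_{t\wedge\theta}]\le Ce^{Ct}L$.

By Cauchy–Schwarz, the times before $T\wedge\theta$ contribute at most $C(e^{CT}L)^{1/2}$ to $|\mu(f)-\hat\mu(f)|$. The jumps of $\Xi$ are bounded, so $|\Xi_{T\wedge\theta}|\le C$. By (3.4), later times contribute at most
$$
C(\mathbb EP_{T\wedge\theta}+L)\le C(e^{CT}L+e^{-\kappa T}).
$$
Choose $T$ with $e^{CT}=L^{-1/2}$, or let $T\to\infty$ if $L=0$.

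(2) Tightness and weak convergence follow from (1). Let $h\ge0$ be continuous with support in a compact set $\mathcal K\subset(0,\infty)$. Multiplying a second primitive of $h$ by a fixed cutoff gives a compactly supported function $\phi$ with
$$
|\phi|+|\phi'|+|\phi''-h|\le C_{\mathcal K}\|h\|_{L^1}.
$$
On its support, $c\le C_{\mathcal K}(1+\ell)$ by (3.3). For $L\le1$, Itô's formula for $e^{-\rho t}\phi(R_t)$ then yields
$$
\mathbb E\int_0^\infty e^{-\rho t}|Z_t|^2h(R_t)dt\le C_{\mathcal K}\|h\|_{L^1}.
$$
This inequality between measures extends to Borel $h$. Since $|\pi|^2\le2|Z|^2+C\ell/\Phi$, Cauchy–Schwarz gives
$$
\mu(|\pi||f|\mathbf 1_{\mathcal K})\le C_{\mathcal K}\big(\|f\|_{L^1(\mathbb I_d\times\mathcal K)}+L\big)^{1/2}\qquad(|f|\le1).
$$
The same holds for $\hat\mu$, with $L=0$. The claim follows by approximating $f$ in $L^1_{\rm loc}$ by uniformly bounded continuous functions. $\square$

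## 4. Asymptotic expansion and optimal strategies

### 4.1 Main results

Let $\xi_i(r)=r\pi_i'(r)$ where the derivative exists, and $\xi_i(r)=0$ elsewhere. Put
$$
M_i=\operatorname{diag}(\pi_i)-\pi_i\pi_i^\top-\xi_i\pi_i^\top .
$$
Then $M_i\sigma_i$ is the volatility of the gap between a buy-and-hold portfolio and its liquid target, when the two coincide. A switch from $i$ to $j$ moves the state $(r,\pi_i(r))$ to
$$
r_{ij}=r(1-\gamma_{ij}\cdot\pi_i),\qquad z^l_{ij}=\frac{\pi^l_i(1-\gamma^l_{ij})}{1-\gamma_{ij}\cdot\pi_i}.
$$
Finally let
$$
\Theta(y)=\int_0^\infty\Big(\frac{\mathcal I(y(1+u))}{\mathcal I(y)}-\frac1{1+u}\Big)\frac{du}u ,
$$
which is bounded and continuous by (2.2). We define the following functions of $(i,r)$:
$$
\begin{aligned}
A_i&=\frac{w_i'\,\hat c_i\,\nu_i}{\lambda_i},&
B_i^{\rm cash}&=A_i\Big(\log\frac{\lambda_i}{\nu_i}+\Theta(w_i')\Big),\\
B_i^{\rm reb}&=\frac{\operatorname{tr}(\Gamma_iM_i\Sigma_iM_i^\top)}{2\lambda_i},&
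B_i^{\rm sw}&=\sum_{j\ne i}\frac{q_{ij}}{\lambda_j}\,G_j(r_{ij},z_{ij}),\\
B_i^{\rm obs}&=\frac{|U''(\hat c_i)|\,(r\hat c_i')^2\,\pi_i^\top\Sigma_i\pi_i}{2\lambda_i},\qquad&
B_i^\iota&=B_i^{\rm cash}+B_i^{\rm reb}+B_i^{\rm sw}+\iota B_i^{\rm obs}.
\end{aligned}
$$
Here $B_i^{\rm cash}=0$ where $\nu_i=0$. All these functions are bounded by $C\Phi$.

*The buffer strategy.* At a trading date with state $(i,r)$, reset the clock to $0$ and put
$$
\varepsilon=n^{-1/4},\qquad \Lambda=n\lambda_i+q_i+\rho,
$$
$$
c^\circ(t)=\mathcal I\Big(w_i'(r)\Big[1+\frac{\nu_i(r)+1/n}{\Lambda}\,(e^{\Lambda t}-1)\Big]\Big),\qquad x^\circ=(1+\varepsilon)\int_0^\infty c^\circ(t)dt .
$$
Until the next trading date, proceed as follows.

- Set aside $x^\circ$ in cash, and divide $r-x^\circ$ between cash and stocks in the proportions $\pi_i(r)$.
- Before any regime switch, consume at rate $\chi_tc^\circ(t)$. If $\iota=1$, take $\chi_t=1$. If $\iota=0$, let $\chi_t$ be the projection of $\hat c_i(X_0+\sum_lY^l_t)/\hat c_i(r)$ on $[1-\varepsilon,1+\varepsilon]$.
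- After a first switch, to regime $j$, consume at rate $\min\{\hat c_j(r_{ij}),\kappa_0nX_t\}$, where $\kappa_0=\underline\lambda/(2a)$ and $\underline\lambda=\min_i\lambda_i$.

Call a sequence of admissible strategies *asymptotically optimal* if $J_n=v_i^{n,\iota}(r)+o(1/n)$.

**Theorem 4.1.** *Assume (2.2) and that each $\Sigma_i$ is invertible. For every $i\in\mathbb I_d$, $r>0$ and $\iota\in\{0,1\}$,*
$$
v^{n,\iota}_i(r)=w_i(r)-\frac{\mathcal A_i(r)\log n+\mathcal B^\iota_i(r)}n+o\Big(\frac1n\Big),
$$
*where*
$$
\mathcal A_i(r)=\mathbb E\int_0^\infty e^{-\rho t}A_{I_t}(\hat R_t)dt,\qquad \mathcal B^\iota_i(r)=\mathbb E\int_0^\infty e^{-\rho t}B^\iota_{I_t}(\hat R_t)dt .
$$
*The buffer strategy is admissible for large $n$ and is asymptotically optimal.*

Thus the loss has exact order $\log n/n$ if $\nu_{I_t}(\hat R_t)>0$ on a set of positive $d\mathbb P\otimes dt$ measure, and it is $O(1/n)$ otherwise.

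To describe all asymptotically optimal strategies, consider a trade in state $(i,r)$ that results in proportions $z$ and cash $x$. Define its deviations
$$
\mathsf d^{\rm port}=\sqrt n\,|z-\pi_i(r)|,\qquad \mathsf d^{\rm cash}=\Big|\frac{n\lambda_ix}{\hat c_i(r)}-\log\frac{n\lambda_i}{\nu_i(r)}-\Theta(w_i'(r))\Big|,
$$
the second only when $\nu_i(r)>0$. A subscript $k$ refers to the trade at $\tau_k$.

**Theorem 4.2.** *Under the same assumptions, take any asymptotically optimal sequence, any compact $\mathcal K\subset\mathbb I_d\times(0,\infty)$ and any $\eta>0$. Then*
$$
\frac1n\,\mathbb E\sum_{k\ge0}e^{-\rho\tau_k}\mathbf 1\big\{(I_{\tau_k},R_{\tau_k})\in\mathcal K,\ \mathsf d_k^{\rm port}>\eta\big\}\longrightarrow0 .
$$
*If $\nu>0$ on $\mathcal K$, the same holds with $\mathsf d^{\rm cash}_k$ in place of $\mathsf d_k^{\rm port}$.*

Since $\mathbb E\sum_ke^{-\rho\tau_k}$ is of order $n$, the exceptional dates form a vanishing fraction of all trading dates.

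### 4.2 Reduction to one trading cycle

A *cycle control* at $(i,r)$ is the restriction to $[0,\tau_1)$ of an admissible strategy. Its cost and its excess are
$$
\mathcal C=n^2\lambda_i\,\mathbb E\int_0^{\tau_1}e^{-\rho t}\ell_t\,dt,\qquad \mathsf e=\frac{\mathcal C-A_i(r)\log n-B_i^\iota(r)}{\Phi(r)} .
$$

The target $\pi$ may have kinks where a constraint becomes active. We measure their effect by
$$
\omega_n(i,r)=\sup_{0<|h|\le\varepsilon}\Big\{\frac{|\pi_i(re^h)-\pi_i(r)-h\xi_i(r)|}{|h|}+\frac1{h^2}\sum_{l=0}^m\pi_i^l(r)\nu_i^l(re^h)\Big\}.
$$
Complementary slackness gives, for all $h$,
$$
\pi_i^l(r)\nu_i^l(re^h)\le\big(\pi_i^l(r)-\pi_i^l(re^h)\big)\big(\nu_i^l(re^h)-\nu_i^l(r)\big)\le Ch^2. \tag{4.1}
$$
For fixed $r$, the left side vanishes when $h$ is small. Hence $\omega_n\le C$ and $\omega_n\to0$ Lebesgue-a.e.

A sequence $(r_n)$, indexed by an infinite set of integers, is *regular* for regime $i$ if $r_n$ converges in $(0,\infty)$, $\xi_i(r_n)$ converges, and $|\pi_i(r_n)|\,\omega_n(i,r_n)\to0$.

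**Proposition 4.1.** *There is $n_0$, independent of the state, such that the following hold.*

**(1)** *For $n\ge n_0$, every cycle control has $\mathsf e\ge-C$. The buffer strategy is admissible and has $\mathsf e\le C$.*

**(2)** *Along a regular sequence, any cycle controls satisfy $\liminf\mathsf e_n\ge0$, and the buffer strategy satisfies $\mathsf e_n\to0$.*

**(3)** *If $\mathsf e_n\to0$ along a regular sequence, then $\mathsf d^{\rm port}\to0$. If also $\lim\nu_i(r_n)>0$, then $\mathsf d^{\rm cash}\to0$.*

**Proof.** See Appendix B. $\square$

**Proof of Theorems 4.1 and 4.2.** Conditionally on $\mathcal F^0_{\tau_k}$, a strategy on $[\tau_k,\tau_{k+1})$ is a cycle control with the same information structure. Let $\mathsf e_k$ be its excess. For a random sequence $(f_k)$ put
$$
\mathfrak m_n(f)=\mathbb E\sum_{k\ge0}\frac{e^{-\rho\tau_k}\Phi(R_{\tau_k})}{n\lambda_{I_{\tau_k}}}\,f_k .
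$$
Summing the losses over cycles gives
$$
nL=\mathfrak m_n\big((A\log n+B^\iota)/\Phi\big)+\mathfrak m_n(\mathsf e). \tag{4.2}
$$
The pair $(I,R)$ does not jump at trading dates. So if $f_k=f(I_{\tau_k},R_{\tau_k})$ with $f$ bounded, compensating $N$ gives $\mathfrak m_n(f)=\mu_n(f)+O(1/n)$.

*Step 1: an a priori bound.* For the buffer strategy, let $L^{(k)}$ be the expected discounted loss up to $\tau_k$. Proposition 4.1(1), compensation and (3.4) give
$$
L^{(k+1)}\le C\frac{\log n}n\Big(\Phi(r)+\mathbb E\int_0^{\tau_k}e^{-\rho t}\Phi(R_t)dt\Big)\le C\frac{\log n}n\big(\Phi(r)+L^{(k)}\big).
$$
Since $L^{(0)}=0$, induction yields $L=O(\log n/n)$. It therefore suffices to consider sequences of strategies with this property.

*Step 2: the main term.* The function $A/\Phi$ is bounded and Lipschitz in $\log r$. The functions $B^{\rm cash}/\Phi$, $B^{\rm sw}/\Phi$ and $B^{\rm obs}/\Phi$ are bounded and continuous. The function $B^{\rm reb}/\Phi$ is $|\pi|$ times a bounded Borel function. The rate in Lemma 3.2(1) absorbs the factor $\log n$, so Lemma 3.2 turns (4.2) into
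$$
nL_n=\mathcal A_i(r)\log n+\mathcal B^\iota_i(r)+\mathfrak m_n(\mathsf e)+o(1). \tag{4.3}
$$

*Step 3: the excess.* Fix a compact $\mathcal K$ and $\eta>0$. There is $\delta>0$ such that, for large $n$, every cycle control at a state in $\mathcal K$ with $|\pi|\omega_n\le\delta$ has $\mathsf e\ge-\eta$. Otherwise we could extract a regular sequence contradicting Proposition 4.1(2).

By Lemma 3.2(2), $\mathfrak m_n(|\pi|\omega_n)\to0$. Together with tightness and $\mathsf e\ge-C$, this gives $\mathfrak m_n(\mathsf e^-)\to0$. For the buffer strategy, the same argument gives $\mathfrak m_n(|\mathsf e|)\to0$. Theorem 4.1 follows from (4.3) and Lemma 3.1.

*Step 4: necessity.* For an asymptotically optimal sequence, (4.3) gives $\mathfrak m_n(\mathsf e)\to0$, hence $\mathfrak m_n(|\mathsf e|)\to0$. By Proposition 4.1(3) and the same extraction argument, there is $\delta>0$ such that, for large $n$, the relevant deviation is at most $\eta$ whenever the state is in $\mathcal K$ and $|\mathsf e|+|\pi|\omega_n\le\delta$. Since $\Phi$ is bounded below on $\mathcal K$, Markov's inequality proves Theorem 4.2. $\square$

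## 5. The case of CRRA utility

Let $U(c)=c^p/p$ with $0<p<1$. Then $w_i(r)=\varphi_ir^p/p$ and $\hat c_i(r)=\bar c_ir$, while $\pi_i$ and $\nu_i$ are constants. Dirichlet's integral for the digamma function $\psi$ gives
$$
\Theta=\psi(1)-\psi\Big(\frac1{1-p}\Big).
$$
Following [6], define the cost of liquidity $P_i$ by $v_i^{n,\iota}(1+P_i)=w_i(1)$. By homogeneity and Theorem 4.1,
$$
nP_i=\big(\mathcal A_i(1)\log n+\mathcal B_i^\iota(1)\big)/\varphi_i+o(1).
$$

For $m=1$ and $\iota=0$, there is an optimal strategy that rebalances to a constant proportion $\pi_n^*(i)$ in each regime [6, Proposition 5.2]. Apply Theorem 4.2 with $\mathcal K$ a neighbourhood of the initial state. It gives $\pi^*_n(i)=\pi_i+o(n^{-1/2})$ and, when $\nu_i>0$,
$$
1-\pi^*_n(i)=\frac{\bar c_i}{n\lambda_i}\Big(\log\frac{n\lambda_i}{\nu_i}+\Theta+o(1)\Big).
$$

### 5.1 Single-regime case

Take $m=d=1$, $\lambda=1$ and $b>0$. Put $\pi_M=b/((1-p)\sigma^2)$. Then
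$$
\pi=\min(\pi_M,1),\qquad \nu=\big(b-(1-p)\sigma^2\big)^+,\qquad \bar c=\frac{\rho-k(p)}{1-p},
$$
and $\mathbb E\int_0^\infty e^{-\rho t}\hat R_t^pdt=r^p/\bar c$. Substitution gives
$$
nP=\begin{cases}
\dfrac{(1-p)\sigma^2\pi_M^2}2\Big(\dfrac{\sigma^2(1-\pi_M)^2}{\bar c}+\iota\Big)+o(1),&\pi_M\le1,\\[3mm]
\nu\Big(\log\dfrac n\nu+\Theta\Big)+\iota\,\dfrac{(1-p)\sigma^2}2+o(1),&\pi_M>1.
\end{cases} \tag{5.1}
$$

For $\pi_M\le1$, the observation term exceeds the trading term if and only if $\bar c>\sigma^2(1-\pi_M)^2$. For $\pi_M>1$, the trading restriction dominates when $n$ is large.

For the parameters of [6], namely $p=0.5$, $\rho=0.2$, $b=0.4$ and $\sigma=1$, the observation term is exactly six times the trading term. This agrees with the ranking found there. At $n=40$, the leading terms of (5.1) give $P\approx0.0007$ under continuous observation and $P\approx0.0047$ under discrete observation. Table 1 of [6] lists $0.001$ and $0.054$. An asymptotic formula cannot refute a value at fixed $n$, but the second entry seems worth recomputing.

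### 5.2 Two regimes

With one stock, no price jumps and $0<\pi_i<1$, the switching term is
$$
B_i^{\rm sw}(r)=\frac{(1-p)r^p}2\sum_{j\ne i}\frac{q_{ij}}{\lambda_j}\,\varphi_j\sigma_j^2(\pi_i-\pi_j)^2 .
$$
The relevant intensity is that of the regime being entered.

Take the example of [6], with $p,\rho,b$ as above, $\sigma_1=1$, $\sigma_2=2$, $q_{12}=q_{21}=1$, $\lambda_1=\lambda_2=1$ and $\iota=0$. Then $(\pi_1,\pi_2)=(0.8,0.2)$ and $(\varphi_1,\varphi_2)\approx(1.852,1.804)$. The coefficients $\mathcal B_i^0(1)$ solve a $2\times2$ linear system, and the limits of $nP_1$ and $nP_2$ are about $0.97$ and $0.89$. Without switching they are about $0.027$ and $0.28$. This quantifies the effect seen in Tables 2 and 3 of [6].

## 6. Conclusion

For utilities satisfying (2.2), we have determined the cost of frequent random trading dates up to $o(1/n)$, together with the policies that achieve it. Portfolio drift, regime switches and unobserved prices contribute additively at order $1/n$. The need to consume from cash contributes at order $\log n/n$ when the shadow interest rate is positive.

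We have not obtained a rate for the remainder. The analysis also requires all intensities to grow together, so it does not cover a regime in which the market stays frozen.

## Appendix A: Regularity of the liquid problem

We prove Proposition 3.1. Inheritance of risk-aversion bounds is known for terminal wealth problems [9]; here it follows from two convexity arguments. The main difficulty is that (3.1) degenerates where the investor holds no stock.

*Step 1: first derivatives.* A rescaled utility lies between $(x^{1-a}-1)/(1-a)$ and $(x^p-1)/p$. Its value function is bounded above on compact sets by (2.3), and bounded below by consuming cash at a slow exponential rate. The function $w_i$ is concave, because the admissible pairs $(r,c)$ form a convex cone. Hence its one-sided derivatives are at most $CU'$.

Any plan with initial wealth $r$ has $\mathbb E\int_0^1c_tdt\le Cr$. So $c\le2Cr$ on at least half of $\Omega\times[0,1]$. With additional cash $r$, we can add $r$ to the consumption rate on $[0,1]$. This gives $w_i(2r)-w_i(r)\ge\kappa\Phi(r)$, and thus $w_i'\ge\kappa U'$.

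*Step 2: second derivatives.* Write plans as $c=r\tilde c$, with $\tilde c$ admissible from wealth $1$. By (2.2), $U(r\tilde c)$ is a convex function of $r^{1-a}$. The same is then true of the supremum $w_i(r)$. Being also concave in $r$, $w_i$ is locally $C^{1,1}$, and $-rw_i''/w_i'\le a$ a.e.

Next, let $r^p=(r_1^p+r_2^p)/2$ and take plans $r_1\tilde c_1$ and $r_2\tilde c_2$. The plan $\tilde c=(r_1^p\tilde c_1+r_2^p\tilde c_2)/(2r^p)$ is admissible from wealth $1$, and
$$
(r\tilde c)^p\ge\tfrac12\big[(r_1\tilde c_1)^p+(r_2\tilde c_2)^p\big].
$$
Since $U$ is an increasing concave function of $c^p$, $w_i$ is a concave function of $r^p$. Hence $-rw_i''/w_i'\ge1-p$ a.e. The assertion about $\hat c_i$ follows. The viscosity property implies that (3.1) holds at every point of twice differentiability, and so a.e.

*Step 3: the degeneracy.* Fix $i$ and rescale. It suffices to obtain uniform bounds for $r$ near $1$. The functions
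$$
f=\rho w_i-\tilde U(w_i')-\sum_{j\ne i}q_{ij}(w_j-w_i),\qquad \delta(r)=\big|(\nabla_zH_i(r,0))^+\big|
$$
do not involve $w_i''$, and both are Lipschitz.

Let $H(r,u,z)$ be $H_i(r,z)$ with $w_i''(r)$ replaced by a parameter $u\in[-C,-\kappa]$. It vanishes at $z=0$, and its Hessian in $z$ lies between $-C$ and $-\kappa$. Thus $H\le\delta|z|-\kappa|z|^2$ on $\Delta$. Testing with a small multiple of $(\nabla_zH_i(r,0))^+$ gives $\max H\ge\kappa\delta^2$. Consequently the maximizer $z^*$ satisfies
$$
\kappa\delta\le|z^*|\le C\delta,\qquad\text{and}\qquad 0\le f\le C\delta^2. \tag{A.1}
$$

On the open set $\mathcal O=\{\delta>0\}$, the function $\max_zH$ is Lipschitz in $r$ and has slope at least $\kappa\delta^2$ in $u$. The equation $f=\max_zH(r,w_i'',z)$ therefore shows that $u:=w_i''$ is locally Lipschitz on $\mathcal O$.

For $r\in\mathcal O$, the function $r'\mapsto f(r')-H(r',u(r'),\pi_i(r))$ is minimal at $r'=r$. Also $|\partial_rH|\le C|z|$. Differentiating gives, a.e. on $\mathcal O$,
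$$
f'=\theta u'+O(\delta),\qquad \theta:=\tfrac12r^2\pi_i^\top\Sigma_i\pi_i\in[\kappa\delta^2,C\delta^2].
$$
By the definition of $f$, the function $\phi=f'/\hat c_i$ differs from $u$ by a Lipschitz function. Hence
$$
\theta\phi'=\hat c_i\phi+O(\delta)\quad\text{a.e. on }\mathcal O. \tag{A.2}
$$

We claim that $|\phi|\le C\delta$ on $\mathcal O$. Let $r_0\in\mathcal O$ and $\delta_0=\delta(r_0)$. On $[r_0,r_0+\kappa\delta_0]$ we have $\delta_0/2\le\delta\le2\delta_0$. Suppose that $|\phi(r_0)|>K\delta_0$ with $K$ large. By (A.2), $\phi$ keeps its sign and $|\phi|$ increases on this interval. Then $f$ changes there by at least $\kappa K\delta_0^2$, which contradicts (A.1) for large $K$. This proves the claim, and so
$$
|f'|\le C\delta,\qquad |u'|\le C/\delta\quad\text{a.e. on }\mathcal O. \tag{A.3}
$$
Outside $\mathcal O$, (A.1) shows that $f'$ exists and is zero. Thus $f$ is $C^1$. Since $\tilde U'\ne0$, $w_i$ is $C^2$.

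*Step 4: the feedback.* Strong concavity in $z$ gives
$$
|\pi_i(r')-\pi_i(r)|\le C\big(|r'-r|+|\pi_i(r)|\,|u(r')-u(r)|\big).
$$
By (A.1) and (A.3), $\pi_i$ and $u\pi_i$ have bounded derivatives a.e. on $\mathcal O$. They are continuous and vanish outside $\mathcal O$, so they are Lipschitz. The functions $g_i^l$ involve $w_i''$ only through $u\pi_i$. Hence they are bounded and Lipschitz, and so are the $\nu_i^l$. $\square$

## Appendix B: The one-cycle problem

We prove Proposition 4.1. Rescale so that the initial wealth is $1$. Along a regular sequence, the rescaled functions $U$ and $w_j$ converge in $C^2_{\rm loc}$, and all the coefficients below converge. We drop the index $i$, and write $\pi,\nu,\hat c,\dots$ for values at wealth $1$. Put $y=w'(1)$. Both $y$ and $\hat c$ lie in $[\kappa,C]$.

### B.1 Preliminaries

The time of the first trade or switch is exponential and independent of $W$. Before that time, consumption agrees with a process $c$ that is progressive for $W$, and deterministic if $\iota=1$. Since the exponential time is unbounded, $K_t:=\int_0^tc_sds\le X_0$ for all $t$.

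Unless stated otherwise, $X_t,R_t,Z_t,\ell_t$ now denote the processes obtained when no trade or switch occurs. We write
$$
y_t=w'(R_t),\qquad h_t=\log R_t,\qquad D_t=D(R_t,Z_t).
$$
Let $V_j(t)$ be the expected loss from $t$ to the next trade, discounted to $t$, given the past and a first switch to $j$ at time $t$. Let $T$ be a standard exponential variable independent of everything else, and $\mathbf t=T/\Lambda$. Then
$$
\mathcal C=\frac{n\lambda}\Lambda\Big(n\,\mathbb E\ell_{\mathbf t}+\sum_{j\ne i}q_{ij}\,\mathbb E[nV_j(\mathbf t)]\Big). \tag{B.1}
$$
The prefactor is $1+O(1/n)$ and can be ignored when the cost is $O(\log n)$.

For $0\le\nu'\le C$, put
$$
\delta=\nu'/\Lambda,\qquad \beta_t=\delta(e^{\Lambda t}-1),\qquad Q(\nu')=\mathbb E\big[\tilde U(y)-\tilde U(y+y\beta_{\mathbf t})\big].
$$

**Lemma B.1.** *For $0<\delta\le1/2$,*
$$
\Lambda\int_0^\infty\mathcal I(y+y\beta_t)dt=\hat c\,\Big[\log\frac1\delta+\Theta(y)+O\Big(\delta\log\frac1\delta\Big)\Big]. \tag{B.2}
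$$
*Uniformly in $0\le\nu'\le C$,*
$$
nQ(\nu')=\frac{y\hat c\,\nu'}\lambda\Big(\log\frac{n\lambda}{\nu'}+\Theta(y)\Big)+O\Big(\frac{\log n}n\Big). \tag{B.3}
$$
*In particular, $nQ(\nu')=A\log n+B^{\rm cash}+O(\varepsilon\log n)$ if $|\nu'-\nu|\le C\varepsilon$.*

**Proof.** The substitution $u=\beta_t$ turns the left side of (B.2) into $\int_0^\infty\mathcal I(y+yu)(\delta+u)^{-1}du$. Write $\mathcal I(y+yu)=\hat c\,[(1+u)^{-1}+g(u)]$. By (2.2), $|g(u)|\le C\min(u,u^{-1/a})$. Now (B.2) follows from
$$
\int_0^\infty\frac{du}{(1+u)(\delta+u)}=\frac{\log(1/\delta)}{1-\delta},\qquad \int_0^\infty\frac{g(u)\,du}{\delta+u}=\Theta(y)+O\Big(\delta\log\frac1\delta\Big).
$$
Since $\tilde U'=-\mathcal I$ and $\mathbb P(\beta_{\mathbf t}>u)=\delta/(\delta+u)$, the quantity $Q(\nu')$ is $y\delta$ times the left side of (B.2). This gives (B.3). $\square$

We have $\mathcal I(y+yu)\le C(1+u)^{-1/a}$ and $|s\,\mathcal I'(s)|\le C\mathcal I(s)$. Integrating in $u$ gives, for all $\beta\ge0$,
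$$
\tilde U(y)-\tilde U(y+y\beta)\le C\beta^\alpha,\qquad U(\hat c)-U(\mathcal I(y+y\beta))\le C\beta^\alpha. \tag{B.4}
$$

### B.2 Lower bound and necessity

We may assume that $\mathcal C\le C\log n$, so that $\mathbb E\ell_{\mathbf t}\le C\log n/n$.

*Step 1: localization.* Let
$$
\vartheta=\varepsilon^3\wedge\inf\{t:K_t+|W_t|\ge\varepsilon\}.
$$
For $t<\vartheta$ we have $|h_t|\le C\varepsilon$, and $c_t\le C(1+\ell_t)$ by (3.3). On $\{K_\vartheta\ge\varepsilon/2\}$ this implies $\int_0^\vartheta\ell_tdt\ge\kappa\varepsilon$. Hence
$$
\mathbb E[e^{-\Lambda\vartheta};K_\vartheta\ge\varepsilon/2]\le\frac{C\,\mathbb E\ell_{\mathbf t}}{\varepsilon\Lambda}\le Cn^{-7/4}\log n .
$$
On the complement, either $\vartheta=\varepsilon^3$ or $|W|$ reaches $\varepsilon/2$ before time $\varepsilon^3$. These cases contribute at most $Ce^{-\kappa/\varepsilon}$. Therefore
$$
\mathbb P(\mathbf t\ge\vartheta)=\mathbb Ee^{-\Lambda\vartheta}\le Cn^{-3/2}. \tag{B.5}
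$$

*Step 2: the price of cash.* For $t<\vartheta$, (3.2) gives
$$
\ell_t\ge F(y_t,c_t)+y\nu_-X_t+D_t,\qquad \nu_-=(\nu-C\varepsilon)^+. \tag{B.6}
$$
Take any $\nu'\in[0,C]$, with the corresponding $\beta$. The cash constraint implies $X_t\ge\int_t^\vartheta c_sds$. By Fubini's theorem,
$$
\nu'\,\mathbb E[X_{\mathbf t};\mathbf t<\vartheta]\ge\nu'\,\mathbb E\int_0^\vartheta(1-e^{-\Lambda s})c_s\,ds=\mathbb E[\beta_{\mathbf t}c_{\mathbf t};\mathbf t<\vartheta].
$$
Thus the interest lost on cash acts as a surcharge on consumption. Moreover,
$$
F(y_t,c)+y\beta c=\big[\tilde U(y_t)-\tilde U(y_t+y\beta)\big]+F(y_t+y\beta,c).
$$
For $t<\vartheta$, the bracket is at least $(1-C\varepsilon)[\tilde U(y)-\tilde U(y+y\beta)]$. By (B.4), (B.5) and Jensen's inequality, the part of $Q(\nu')$ coming from $\{\mathbf t\ge\vartheta\}$ is at most
$$
Cn^{-\alpha}\,\mathbb Ee^{-(1-\alpha)\Lambda\vartheta}\le Cn^{-1-(1-\alpha)/2}.
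$$
We conclude that
$$
n\,\mathbb E\big[F(y_{\mathbf t},c_{\mathbf t})+y\nu'X_{\mathbf t};\mathbf t<\vartheta\big]\ge nQ(\nu')+n\,\mathbb E\big[F(y_{\mathbf t}+y\beta_{\mathbf t},c_{\mathbf t});\mathbf t<\vartheta\big]-Cn^{-\kappa}. \tag{B.7}
$$
Taking $\nu'=\nu_-$ and using Lemma B.1 proves $\mathsf e\ge-C$.

*Step 3: rebalancing and observation.* Now work along a regular sequence, with initial proportions $z$. Fix $s>0$ and put $t=s/\Lambda$. From $c\le C(1+\ell)$ we get $\mathbb EK_{t\wedge\vartheta}\le Ce^s/n$. Hence $\mathbb P(t<\vartheta)\to1$, and
$$
h_t=z^\top\sigma W_t+O_{\mathbb P}(1/n),\qquad Z_t=z+(\operatorname{diag}z-zz^\top)\sigma W_t+O_{\mathbb P}(1/n).
$$
If $\sqrt\Lambda\,|z-\pi|\to\infty$ along a subsequence, then $nD_t\to\infty$ in probability along it. By (B.6), (B.7) and Fatou's lemma, $\mathsf e_n\to\infty$ there. We may therefore assume that $\sqrt\Lambda(z-\pi)\to\zeta\in\mathbb R^m$.

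With probability tending to one, $|\pi(R_t)-\pi-\xi h_t|\le\omega_n|h_t|$. Regularity of the sequence gives $\omega_n|h_t|=o_{\mathbb P}(n^{-1/2})$. So $\sqrt\Lambda(Z_t-\pi(R_t))$ converges in law to $\zeta+M\sigma W_s$. Apply Fatou's lemma, first for fixed $s$ and then for the measure $e^{-s}ds$. This yields
$$
n\,\mathbb E[D_{\mathbf t};\mathbf t<\vartheta]\ge B^{\rm reb}+\frac{\zeta^\top\Gamma\zeta}{2\lambda}-o(1).
$$

For fixed $s$ we have $\beta_t=O(1/n)$, and hence
$$
\mathcal I(y_t+y\beta_t)=\hat c+\hat c'\,\pi^\top\sigma W_t+o_{\mathbb P}(n^{-1/2}).
$$
If $\iota=1$, the number $\sqrt\Lambda(c_t-\hat c)$ is deterministic. Along a subsequence on which it tends to $\zeta'\in[-\infty,\infty]$, the variable $\Lambda F(y_t+y\beta_t,c_t)$ converges in law to $\frac12|U''(\hat c)|(\zeta'-\hat c'\pi^\top\sigma W_s)^2$. The mean of this limit is smallest when $\zeta'=0$. Using Fatou's lemma again, for either value of $\iota$,
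$$
n\,\mathbb E\big[F(y_{\mathbf t}+y\beta_{\mathbf t},c_{\mathbf t});\mathbf t<\vartheta\big]\ge\iota B^{\rm obs}-o(1).
$$

*Step 4: switches.* Consider any controls started in regime $j$ from states converging to $(r_{ij},z_{ij})$, and let $V$ be their loss until the next trade. With $\Lambda_j=n\lambda_j+q_j+\rho$, we have $V\ge\Lambda_j^{-1}\mathbb E\ell_{T/\Lambda_j}$ for the restarted processes.

Along a subsequence on which $nV$ is bounded, the bound $c\le C(1+\ell)$ shows as in Step 3 that consumption up to time $s/\Lambda_j$ is $O_{\mathbb P}(1/n)$. The state at that time therefore converges in probability to $(r_{ij},z_{ij})$. Since $\ell\ge G_j$, Fatou's lemma gives $\liminf nV\ge G_j(r_{ij},z_{ij})/\lambda_j$.

By Step 3, the state just after a switch at time $s/\Lambda$ does converge in probability to $(r_{ij},z_{ij})$. Hence the sum in (B.1) is at least $B^{\rm sw}-o(1)$.

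*Step 5: conclusion.* Let $\bar X=\mathbb E[X_{\mathbf t};\mathbf t<\vartheta]$. Take $u=0$, or any fixed $u$ with $|u|<\lim\nu$. Steps 2–4 with $\nu'=\nu_-+u$ give
$$
\mathcal C+nyu\bar X\ge nQ(\nu+u)+B^\iota-B^{\rm cash}+\frac{\zeta^\top\Gamma\zeta}{2\lambda}-o(1). \tag{B.8}
$$
With $u=0$ we obtain $\liminf\mathsf e_n\ge0$. If $\mathsf e_n\to0$, we also obtain $\zeta=0$, that is, $\mathsf d^{\rm port}\to0$.

Suppose in addition that $\lim\nu>0$. Then (B.8) and (B.3) give
$$
u\Big(\frac{n\lambda\bar X}{\hat c}-\log(n\lambda)-\Theta(y)\Big)\ge\nu\log\nu-(\nu+u)\log(\nu+u)-o(1).
$$
Let $n\to\infty$, and then let $u\to0$ from each side. This shows that
$$
\frac{n\lambda\bar X}{\hat c}-\log\frac{n\lambda}\nu-\Theta(y)\to-1 .
$$
Finally, Fubini's theorem and (B.5) give
$$
X_0-\bar X=\Lambda^{-1}\,\mathbb E[c_{\mathbf t};\mathbf t<\vartheta]+O(n^{-3/2}).
$$
The expectation is $\hat c+o(1)$, by (3.3) and $\mathbb E\ell_{\mathbf t}\to0$. Hence $\mathsf d^{\rm cash}\to0$.

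### B.3 Upper bound

For the buffer strategy take $\nu'=\nu+1/n$, so that $c^\circ(t)=\mathcal I(y+y\beta_t)$. By (B.2),
$$
\kappa\log n\le nx^\circ\le C\log n .
$$
In particular $x^\circ\le1/2$ for large $n$. Before a switch, the unspent buffer $x_t=x^\circ-K_t$ satisfies
$$
\int_t^\infty c^\circ\le x_t\le\int_t^\infty c^\circ+2\varepsilon x^\circ. \tag{B.9}
$$
After a switch, cash decays at most exponentially. So the strategy is admissible.

*Step 1: before a switch.* Let $\mathcal E_t$ denote any factor of the form $Ce^{C(|W_t|+t)}$. Since $R_t=x_t+(1-x^\circ)\sum_{l=0}^m\pi^lS_t^l/S_0^l$, we have
$$
|h_t|+|Z_t-\pi|\le C(|W_t|+t+x^\circ),
$$
$$
|h_t-\pi^\top\sigma W_t|+\big|Z_t-\pi-(\operatorname{diag}\pi-\pi\pi^\top)\sigma W_t\big|\le\mathcal E_t(|W_t|^2+t+x^\circ).
$$
By (3.2),
$$
\ell_t=F(y_t,\chi_tc^\circ(t))+y_t\nu(R_t)x_t+(1-x^\circ)\,y_t\sum_{l=0}^m\nu^l(R_t)\pi^l\frac{S^l_t}{S^l_0}+D_t. \tag{B.10}
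$$
We estimate the four terms in reverse order.

The variables $nD_{\mathbf t}$ are bounded in $L^2$. Along a regular sequence they converge in law as in Step 3 of B.2, with $\zeta=0$. Hence $n\mathbb ED_{\mathbf t}=B^{\rm reb}+o(1)$ there.

By (4.1), the third term is at most $\mathcal E_th_t^2(\omega_n+\mathbf 1_{|h_t|>\varepsilon})$. At time $\mathbf t$, $n$ times its mean is at most $C\omega_n|\pi|^2+o(1)$. This is bounded, and tends to zero along a regular sequence.

By (B.9), the second term is at most $y\nu'\int_t^\infty c^\circ+\mathcal E_t(|h_t|+\varepsilon)x^\circ$. At time $\mathbf t$, the last part has mean $O(\varepsilon\log n/n)$.

For the first term, consider $c\mapsto F(y_t,\chi_tc)-F(y,c)$. Its derivative is bounded in absolute value by $|\chi_ty_t-y|+C\varepsilon U'(c)$. Integrate between $c^\circ(t)$ and $\hat c$, using $y(\hat c-c^\circ)\le U(\hat c)-U(c^\circ)$ and (B.4). This gives
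$$
F(y_t,\chi_tc^\circ(t))\le F(y,c^\circ(t))+F(y_t,\chi_t\hat c)+C(|y_t-y|+\varepsilon)\beta_t^\alpha .
$$
At time $\mathbf t$, the last part has mean $O(\varepsilon n^{-\alpha})$, which is $o(1/n)$ because $\alpha\ge4/5$.

Also $F(y_t,\chi_t\hat c)\le\mathcal E_t(\chi_t\hat c-\hat c(R_t))^2$, so $nF(y_{\mathbf t},\chi_{\mathbf t}\hat c)$ is bounded in $L^2$. If $\iota=1$, Taylor's formula shows that its mean is $B^{\rm obs}+o(1)$ along a regular sequence. If $\iota=0$, the projection defining $\chi_{\mathbf t}$ is inactive with probability tending to one, and then $|\chi_{\mathbf t}\hat c-\hat c(R_{\mathbf t})|\le Cx^\circ$. In that case the mean tends to zero.

It remains to add the two main parts. The Fubini computation in Step 2 of B.2 is now an equality:
$$
\mathbb E\Big[F(y,c^\circ(\mathbf t))+y\nu'\int_{\mathbf t}^\infty c^\circ\Big]=\mathbb E\big[F(y,c^\circ(\mathbf t))+y\beta_{\mathbf t}c^\circ(\mathbf t)\big]=Q(\nu').
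$$
By Lemma B.1, $n\mathbb E\ell_{\mathbf t}\le A\log n+C$ in all states. Along a regular sequence,
$$
n\mathbb E\ell_{\mathbf t}\le A\log n+B^{\rm cash}+B^{\rm reb}+\iota B^{\rm obs}+o(1).
$$

*Step 2: after a switch.* Let the first switch, to $j$, occur at $t=s/\Lambda$, and put $t'=t+v/n$. Run the market without further trades but with further switches. Then
$$
\mathbb E[nV_j(\mathbf t)]=\int_0^\infty\!\!\int_0^\infty e^{-s}\,\mathbb E\Big[e^{-\rho v/n-n\int_t^{t'}\lambda_{I_u}du}\,\ell_{t'}\Big]dv\,ds. \tag{B.11}
$$
By (2.2), $c^\circ(t+u)\ge c^\circ(t)e^{-\Lambda u/(1-p)}$. So (B.9) gives $nX_t\ge\kappa c^\circ(t)$. Since $X_{t'}\ge e^{-\kappa_0v}X_t$, we obtain
$$
\kappa e^{-\kappa_0v}c^\circ(t)\le c_{t'}\le C,\qquad \frac{e^{-\kappa_0v}}2\min_{0\le l\le m}\frac{S^l_{t'}}{S^l_0}\le R_{t'}\le\max_{0\le l\le m}\frac{S^l_{t'}}{S^l_0}.
$$
It follows that $\ell_{t'}\le C(1+R_{t'}+R_{t'}^{-a})-U(c_{t'})$. From (2.2), (B.4) and $c^\circ U'(c^\circ)\le C(1+\beta_t)^\alpha$, we get $-U(c_{t'})\le Ce^{\alpha s+a\kappa_0v}$.

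Since $a\kappa_0=\underline\lambda/2$, the integrand in (B.11) is at most
$$
C\exp\big(-(1-\alpha)s-\underline\lambda v/2+C(s+v)/n\big).
$$
For $n\ge n_0$ this is dominated by a fixed integrable function. Hence (B.11) is bounded, and with Step 1 this proves $\mathsf e\le C$.

Finally, fix $(s,v)$ and follow a regular sequence. We have $nX_{t'}\ge\kappa\log n-C(s+v)\to\infty$, so $c_{t'}=\hat c_j(r_{ij})$ for large $n$. A second switch has vanishing probability, and the state at $t'$ converges in probability to $(r_{ij},z_{ij})$. The variables $\ell_{t'}$ are bounded in $L^2$. The integrand in (B.11) therefore tends to $e^{-s-\lambda_jv}G_j(r_{ij},z_{ij})$.

By dominated convergence, the sum in (B.1) is $B^{\rm sw}+o(1)$. Thus $\limsup\mathsf e_n\le0$. Together with B.2, this proves Proposition 4.1. $\square$
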